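# Constrained Myopic Pricing Policies: A Sharp Threshold for Learning Near a Confounding Belief

Claude

*Autonomous unpublished manuscript*

A myopic Bayesian seller who is unsure which of two demand curves applies can be drawn to the price at which they cross, where learning stops. Harrison, Keskin, and Zeevi (2012) proved that regret stays bounded if the period-$t$ price is kept at least $\epsilon_t=\epsilon_1t^{-\alpha}$ away from that price, with $\alpha<1/4$. We determine how far this result can be improved, assuming smooth demand curves, a crossing price that is optimal for neither, and a nondegenerate confounding belief. Regret is bounded whenever $\alpha\beta<1$, where $\beta\in[0,1]$ is an explicit exponent of the model. Conversely, if $\beta>0$ and $\sum\epsilon_t^\beta<\infty$, every policy that stays within $\epsilon_t$ of the myopic price has linear regret, provided that the prior is near the confounding belief and the $\epsilon_t$ are small. For linear demand these two provisos are unnecessary and $\beta=1$. In that case we also locate a phase transition: there is a constant $\kappa$ such that constraints $\epsilon_t\sim a/t$ give $T$-period regret $T^{1-\kappa a+o(1)}$ if $\kappa a\le1$ and bounded regret if $\kappa a>1$.

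*Key words:* revenue management; pricing; Bayesian learning; incomplete learning; lower bounds

## 1. Introduction

How little experimentation is enough to rescue a myopic seller? We answer this question in the model of Harrison, Keskin, and Zeevi (2012), hereafter HKZ. The answer is much less than a count of statistical information suggests.

### 1.1. Overview of the Problem and Approach

In the HKZ model one of two demand curves applies. They agree at an incumbent price $\hat p$, so a sales attempt at $\hat p$ reveals nothing. The myopic Bayesian policy (MBP) may charge $\hat p$ at some *confounding belief* $\hat q$, and the seller's belief may then converge to $\hat q$.

HKZ repair the policy by forbidding prices within $\epsilon_t$ of $\hat p$ in period $t$. Their Theorem 4 gives bounded regret for $\epsilon_t=\epsilon_1t^{-\alpha}$ with $0<\alpha<1/4$.

An observation at distance $\epsilon$ from $\hat p$ carries information of order $\epsilon^2$. One might therefore expect that learning requires $\sum\epsilon_t^2=\infty$, so that the true limit is $\alpha=1/2$. We show that the limit is at least $\alpha=1$, and that it depends on the demand curves.

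### 1.2. Focus on Escape from the Confounding Belief

The myopic price moves away from $\hat p$ in proportion to the distance of the belief from $\hat q$. Each observation therefore multiplies that distance by a random factor, and a small displacement can finance its own growth.

For linear demand the distance is a martingale under the MBP. A displacement of size $\epsilon$ then reaches size one with probability of order $\epsilon$. The constraint keeps supplying such displacements, so the belief escapes at a rate of order $\epsilon$ rather than $\epsilon^2$. For general demand it is a power $\beta$ of the distance that is approximately a martingale, and the escape rate is of order $\epsilon^\beta$.

### 1.3. Related Literature

Incomplete learning goes back to Rothschild (1974) and McLennan (1984) for optimal policies with discounting, and to Lai and Robbins (1982) for myopic ones. The standard remedies in pricing force the sum of squared price deviations to diverge (Broder and Rusmevichientong 2012, den Boer and Zwart 2014, Keskin and Zeevi 2014). Keskin and Zeevi (2018) instead limit the estimator's memory. With finitely many hypotheses, Gimelfarb and Kim (2023) obtain bounded regret from Thompson sampling.

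The closest work is HKZ itself, whose Proposition 5 shows that the myopic belief cannot cross $\hat q$ under linear demand. We know of no earlier necessary condition on their constraints, and of no guarantee for their policies when $\sum\epsilon_t^2<\infty$.

Peres et al. (2020) find a harmonic threshold, with an exact constant, for breaking information cascades. Their interventions are rare and each carries information of order one, so the total is infinite. Ours may carry finite total information.

Several ideas used below come from elsewhere.

- The equation defining $\beta$ is the moment equation for random linear recursions (Kesten 1973, Goldie 1991).
- Powers of the distance to an invariant set serve as test functions in Baxendale and Stroock (1988).
- Noise-induced escape from such sets is known in physics as bubbling (Ashwin et al. 1994, Venkataramani et al. 1996).
- Appendix D combines a discrete Tanaka identity with the perturbed test function method (Kushner 1984).
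- The quantity we call sacrifice resembles the payments in Frazier et al. (2014).

### 1.4. Overview of the Analysis and Main Results

Section 2 states the assumptions and defines $\beta$, and §3 gives two examples. Section 4 proves a lower bound for all policies that stay near the myopic price. Section 5 shows that the HKZ policies match it, up to the constant in the exponent. Section 6 finds their exact constant for a class of models that includes linear demand. Section 7 extends the learning criterion to general priors on the slope of a linear demand curve. All proofs are in the appendices.

## 2. Problem Formulation and Preliminaries

### 2.1. Basic Model Elements

In period $t$ the seller posts $p_t\in[l,u]$. A sale ($X_t=1$) occurs with probability $\rho_\chi(p_t)$, where $\chi\in\{0,1\}$ is unknown. The prior probability of $\chi=1$ is $q_0\in(0,1)$, and $q_t$ is the posterior probability after $t$ periods.

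As in HKZ, each $\rho_i$ is strictly decreasing and has strictly increasing elasticity. The revenue $r_i(p)=p\rho_i(p)$ has an interior maximizer $p_i^*$, and $\rho_0(\hat p)=\rho_1(\hat p)=\hat\rho$. We take $p_0^*<\hat p<p_1^*$, as their bounded-regret theorems do.

Put $r_q=qr_1+(1-q)r_0$ and $D=\rho_1-\rho_0$. The myopic price $\varphi(q)$ is the largest maximizer of $r_q$. By HKZ's Propositions 1 and 3, $\hat p$ is the only zero of $D$ in $[p_0^*,p_1^*]$, and $\varphi$ is nondecreasing. We add the following standing condition.

**Assumption (Regularity).** *The curves $\rho_i$ are $C^3$ with values in $(0,1)$. There is a belief $\hat q$ such that $\hat p$ is the unique maximizer of $r_{\hat q}$, and $r_{\hat q}''(\hat p)<0$.*

Since $r_0'(\hat p)<0<r_1'(\hat p)$, we have $D'(\hat p)>0$ and $0<\hat q<1$. By the implicit function theorem, $\varphi$ is $C^2$ near $\hat q$ and
$$\varphi'(\hat q)=\hat pD'(\hat p)/|r_{\hat q}''(\hat p)|>0 .$$

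### 2.2. Pricing Policies and Performance Metrics

Policies may be randomized and may use the whole history. A policy has *deviation bounds* $(\delta_t)$ if $|p_t-\varphi(q_{t-1})|\le\delta_t$ almost surely for all $t$.

A sequence $\boldsymbol\epsilon=(\epsilon_t)$ is *admissible* if it is positive and nonincreasing, with $\epsilon_1\le\min\{\hat p-p_0^*,\,p_1^*-\hat p\}$. The flexibly constrained policy FMBP($\boldsymbol\epsilon$) of HKZ charges the largest maximizer of $r_{q_{t-1}}$ subject to $|p-\hat p|\ge\epsilon_t$. When $\epsilon_t\equiv\epsilon$ it is called CMBP($\epsilon$).

We use HKZ's measure of regret,
$$\Delta(T)=\frac12\sum_{i=0,1}\sum_{t=1}^T\mathbb E_i\Big[1-\frac{r_i(p_t)}{r_i(p_i^*)}\Big]=\sum_{t=1}^T\mathbb E\,L(q_{t-1},p_t).$$
Here $\mathbb E_i$ conditions on $\chi=i$, $\mathbb E$ averages over the prior, and
$$L(q,p)=\frac{q}{2q_0}\Big(1-\frac{r_1(p)}{r_1(p_1^*)}\Big)+\frac{1-q}{2(1-q_0)}\Big(1-\frac{r_0(p)}{r_0(p_0^*)}\Big).$$
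Learning is *complete* if $\mathbb E[q_t(1-q_t)]\to0$, or equivalently if $q_t\to\chi$ almost surely.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the demand curves and on $q_0$, but not on the policy or on time.

### 2.3. The Escape Exponent

Define
$$\gamma=\frac{\varphi'(\hat q)\,\hat q(1-\hat q)\,D'(\hat p)}{\hat\rho(1-\hat\rho)},\qquad \eta_1=\gamma(1-\hat\rho),\qquad\eta_0=-\gamma\hat\rho .$$
Let $\eta$ equal $\eta_1$ with probability $\hat\rho$ and $\eta_0$ otherwise, so that $\mathbb E\eta=0$. Near $\hat q$, a myopic update with outcome $X$ multiplies $q-\hat q$ by approximately $1+\eta_X$. The *escape exponent* is
$$\beta=\inf\{b>0:\ \mathbb E|1+\eta|^b\ge1\}.$$

Jensen's inequality gives the following facts.

- Always $\beta\le1$, with equality if $\gamma\hat\rho\le1$.
- If $\mathbb E\log|1+\eta|<0$, then $\beta>0$, $\mathbb E|1+\eta|^\beta=1$, and $|1+\eta_0|<1$. Otherwise $\beta=0$.
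- $\mathbb E|1+\eta|^b\ge1$ for every positive $b\ge\beta$.

Call the model *noncrossing* if myopic updates multiply $q-\hat q$ by a factor that is bounded below by a positive constant, uniformly over $q\ne\hat q$ and both outcomes. Then $1+\eta_0>0$, so $\beta=1$. The next statement is a slight strengthening of HKZ's Proposition 5.

**Proposition 1 (Linear Demand).** *If both demand curves are linear, with values in $(0,1)$, then the regularity assumption holds and the model is noncrossing.*

## 3. Two Motivating Examples

The first example is HKZ's linear one, with $\rho_0(p)=1.4-0.9p$ and $\rho_1(p)=0.8-0.3p$ on $[0.5,1.5]$. Here
$$\hat p=1,\quad\hat\rho=\tfrac12,\quad\hat q=\tfrac23,\quad\varphi'(\hat q)=0.6,\quad\eta=\pm0.16,\quad\beta=1 .$$
For CMBP($\epsilon$) with $q_0=1/2$ and $\epsilon=0.20,\ 0.15,\ 0.10,\ 0.05$, their Table 1 reports long-run regrets of $6.9,\ 10.5,\ 18.3,\ 39.6$. These values grow like $1/\epsilon$, not $1/\epsilon^2$. Section 6 explains them.

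The second example shows that every $\beta\in[0,1]$ occurs. Let $s=\log p\in[-\frac14,\frac14]$ and $0<\tau\le\frac12$, and put
$$\rho_1(p)=\frac{1+s/4}{2p}\,e^{-\tau s^2-4s^4},\qquad\rho_0(p)=\frac{1-s/4}{2p}\,e^{-\tau s^2-4s^4}.$$
Both curves take values in $(0,1)$. Their elasticities are, respectively,
$$1+2\tau s+16s^3-\frac1{4+s}\qquad\text{and}\qquad1+2\tau s+16s^3+\frac1{4-s}.$$
These are positive and strictly increasing. The first crosses one in $(0,\frac14)$ and the second in $(-\frac14,0)$.

Since $r_{1/2}=\frac12e^{-\tau s^2-4s^4}$, all our assumptions hold, with $\hat p=1$, $\hat q=\hat\rho=\frac12$, and $\eta=\pm1/(32\tau)$. Thus $\beta=1$ when $|\eta|\le1$ and $\beta=0$ when $|\eta|\ge\sqrt2$. The intermediate value theorem supplies all values in between. For instance, $\tau=1/40$ gives $|1+\eta|\in\{\frac94,\frac14\}$ and $\beta=\frac12$.

## 4. A Lower Bound for Nearly Myopic Policies

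The first result covers every way of perturbing the myopic price, including adaptive and randomized ones.

**Theorem 1 (Limit on the Rate of Learning).** *Suppose $\beta>0$. There is $\delta_*>0$, depending only on the demand curves, with the following property. If $|q_0-\hat q|\le\delta_*$, then every policy with deviation bounds $\delta_t\le\delta_*$ satisfies*
$$\mathbb E[q_t(1-q_t)]\ge c\exp\Big(-C\sum_{s\le t}\delta_s^\beta\Big),\qquad \Delta(T)\ge c\sum_{t=0}^{T-1}\exp\Big(-C\sum_{s\le t}\delta_s^\beta\Big).$$
*In a noncrossing model these inequalities hold for every $q_0\in(0,1)$ and all deviation bounds.*

FMBP($\boldsymbol\epsilon$) has deviation bounds $C\epsilon_t$ by Lemma A.1, so the theorem applies to it.

## 5. Performance of the Constrained Policies

### 5.1. The Threshold

**Theorem 2 (Performance of FMBP).** *Fix $b\in(0,1]$ with $b\ge\beta$. For every $q_0$ and every admissible $\boldsymbol\epsilon$, FMBP($\boldsymbol\epsilon$) satisfies*
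$$\mathbb E\sqrt{q_t(1-q_t)}\le C\exp\Big(-c\sum_{s\le t}\epsilon_s^b\Big),\qquad \Delta(T)\le C\sum_{t=0}^{T-1}\exp\Big(-c\sum_{s\le t}\epsilon_s^b\Big),$$
*where the constants may also depend on $b$.*

The following is immediate from Theorems 1 and 2.

**Corollary 1 (Sharp Threshold).** *Consider FMBP($\boldsymbol\epsilon$) with $\boldsymbol\epsilon$ admissible.*

*(a) If $\epsilon_t=\epsilon_1t^{-\alpha}$ and $\alpha\beta<1$, then $\Delta(\infty)<\infty$.*

*(b) Suppose that the model is noncrossing, or that $\beta>0$ and both $|q_0-\hat q|$ and $\epsilon_1$ are small enough. Then learning is complete if and only if*
$$\sum_t\epsilon_t^\beta=\infty .$$
*If the sum converges, regret is linear in $T$. If $\epsilon_t^\beta\sim a/t$, regret is bounded for large $a$ and grows at least as a positive power of $T$ for small $a$.*

Thus the exponent $1/4$ of HKZ can be replaced by $1/\beta$ and by nothing larger. The threshold is $1$ for linear demand. It is $2$ in our second example with $\tau=1/40$, where even summable constraints can give bounded regret.

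Whenever $1/2<\alpha<1/\beta$, all the constrained periods together carry only finite information. The unconstrained myopic periods supply the rest.

### 5.2. The Price of Staying Nearly Myopic

A policy might also experiment rarely and boldly. To compare all policies, define the *sacrifice*
$$S(T)=\mathbb E\sum_{t=1}^T\big[r_{q_{t-1}}(\varphi(q_{t-1}))-r_{q_{t-1}}(p_t)\big],$$
which is the immediate expected profit that the seller knowingly gives up.

**Theorem 3 (Regret Versus Sacrifice).** *Suppose that $\beta>0$ and $|q_0-\hat q|\le\delta_*$, or that demand is linear and $q_0$ is arbitrary. Every policy satisfies*
$$\Delta(T)\ge c\min\big\{T,\ S(T)^{-\beta/(2-\beta)}\big\}.$$
*For small $\epsilon$, CMBP($\epsilon$) satisfies $\Delta(\infty)\le C\epsilon^{-\beta}$ and $S(\infty)\le C\epsilon^{2-\beta}$.*

Under these hypotheses, CMBP therefore attains the best possible order of regret for a given small sacrifice.

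## 6. The Exact Constant in Noncrossing Models

Let $\eta^{(1)},\eta^{(2)},\dots$ be independent copies of $\eta$. Measured in units of the constraint, the distance to the confounding belief behaves like the chain
$$Y_{n+1}=\big|Y_n+\eta^{(n+1)}\max\{Y_n,1\}\big|,\qquad Y_0=0 .$$

**Proposition 2 (Escape Constant).** *In a noncrossing model, $\lambda=\lim_n\mathbb EY_n/n$ exists and satisfies*
$$\hat\rho\big(\eta_1-\log(1+\eta_1)\big)+(1-\hat\rho)\frac{\eta_0^2}2\ \le\ 2\lambda\ \le\ \hat\rho\frac{\eta_1^2}2+(1-\hat\rho)\big(\eta_0-\log(1+\eta_0)\big).$$

In particular $\lambda>0$. Put
$$\kappa=\frac{\lambda}{2\hat q(1-\hat q)\varphi'(\hat q)},\qquad f(q)=\min\Big\{\frac q{\hat q},\ \frac{1-q}{1-\hat q}\Big\}.$$

**Theorem 4 (Exact Rate and Phase Transition).** *Let the model be noncrossing, and let $q_0\in(0,1)$.*

*(a) If $\boldsymbol\epsilon$ is admissible, $\epsilon_t\to0$, and $\sum\epsilon_t=\infty$, then under FMBP($\boldsymbol\epsilon$)*
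$$\log\big[\Delta(t+1)-\Delta(t)\big]\sim-\kappa\sum_{s\le t}\epsilon_s .$$
*In particular, if $\epsilon_t\sim a/t$ with $a>0$, then $\Delta(T)=T^{1-\kappa a+o(1)}$ when $\kappa a\le1$, and $\Delta(\infty)<\infty$ when $\kappa a>1$.*

*(b) Under CMBP($\epsilon$),*
$$\lim_{\epsilon\downarrow0}\ \epsilon\,\Delta(\infty)=f(q_0)L(\hat q,\hat p)/\kappa .$$

In the linear example, Proposition 2 gives $0.02285\le\kappa\le0.02546$. The critical coefficient $1/\kappa$ therefore lies between $39$ and $44$.

With $q_0=1/2$ we have $f(q_0)=\frac34$ and $L(\hat q,\hat p)=\frac1{24}+\frac4{147}$. The limit in (b) then lies between $2.02$ and $2.27$. For comparison, HKZ's simulations give:

| $\epsilon$ | 0.20 | 0.15 | 0.10 | 0.05 |
|---|---|---|---|---|
| $\epsilon\,\Delta(10{,}000)$ | 1.38 | 1.58 | 1.83 | 1.98 |

## 7. General Priors on a Linear Demand Curve

HKZ introduced shrinking constraints with general priors in mind. For linear demand, the learning criterion survives that generalization.

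Let $\rho_\theta(p)=\hat\rho-\theta(p-\hat p)$, where $\theta$ has an arbitrary prior on $[\theta_1,\theta_0]$ and $0<\theta_1<\theta_0$. Assume that the two extreme curves satisfy the conditions of §2, and use them to define admissibility. The incumbent price is optimal at the interior slope $\theta^*=\hat\rho/\hat p$.

The myopic price and FMBP are defined from posterior expected revenue, as before. Let $V_t$ be the posterior variance of $\theta$. Let $R(T)$ be the expected revenue lost to a clairvoyant over $T$ periods, averaged over the prior.

**Theorem 5 (Learning Under a General Prior).**

*(a) For every prior and every admissible $\boldsymbol\epsilon$, FMBP($\boldsymbol\epsilon$) satisfies*
$$\mathbb EV_t\le C\Big(\sum_{s\le t}\epsilon_s\Big)^{-1/2},$$
*with $C$ independent of the prior. Thus $\sum\epsilon_t=\infty$ implies $V_t\to0$ almost surely. If also $\epsilon_t\to0$, then $R(T)=o(T)$.*

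*(b) Suppose that the prior gives positive mass to both $\{\theta<\theta^*\}$ and $\{\theta>\theta^*\}$. Then every policy with summable deviation bounds has $\inf_t\mathbb EV_t>0$ and $\inf_TR(T)/T>0$. This includes FMBP($\boldsymbol\epsilon$) when $\sum\epsilon_t<\infty$.*

## 8. Summary of Main Contributions

For a regular confounding belief with $\beta>0$, the HKZ constraints may shrink as $t^{-\alpha}$ for any $\alpha<1/\beta$ without losing bounded regret. Under the hypotheses of Theorem 1, no policy whose deviations from the myopic price are $O(t^{-\alpha})$ with $\alpha>1/\beta$ avoids linear regret. In noncrossing models we also identify the critical coefficient and the leading term of the regret of CMBP.

We have not determined the exact constant when beliefs can cross $\hat q$, nor whether regret is bounded at $\kappa a=1$. Theorem 5 concerns complete learning, and makes no claim about the optimal regret rate under a general prior.

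## Appendix A. One-Step Estimates

For a current belief $q$ and price $p$, write
$$x=p-\hat p,\qquad d=p-\varphi(q),\qquad z=\varphi'(\hat q)(q-\hat q),\qquad\bar\rho=q\rho_1(p)+(1-q)\rho_0(p).$$
A superscript $X\in\{0,1\}$ marks the value of a quantity after outcome $X$. For a function $F$ of the belief, $\mathcal PF=\bar\rho F(q^1)+(1-\bar\rho)F(q^0)$ is its conditional expectation one period later. All $O(\cdot)$ terms are uniform in $q$, $p$, and $\epsilon$.

Bayes' rule reads
$$q^X-q=q(1-q)D(p)\frac{X-\bar\rho}{\bar\rho(1-\bar\rho)}.\tag{A1}$$
Since $D(p)/x$ is Lipschitz,
$$z^X=z+x\big(\eta_X+O(|z|+|x|)\big),\qquad\bar\rho=\hat\rho+O(|x|).\tag{A2}$$
Smoothness of $\varphi$ near $\hat q$ and its monotonicity give, for all $q$,
$$\varphi(q)-\hat p=z+O(z^2),\qquad c|z|\le|\varphi(q)-\hat p|\le C|z|.\tag{A3}$$
Also $|D(p)|\ge c|x|$ on $[p_0^*,p_1^*]$. We say that the constraint $\epsilon$ *binds* if $|\varphi(q)-\hat p|<\epsilon$.

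**Lemma A.1.** *Let $p$ be the FMBP price for the constraint $\epsilon$, and let $M=\max\{|z|,\epsilon\}$. Then $p\in[p_0^*,p_1^*]$ and $cM\le|x|\le CM$. If the constraint does not bind, then $d=0$. If it binds, then $|z|+|d|\le C\epsilon$. In either case,*
$$|z^X|=\big||z|+\eta_XM\big|+O(M^2),\qquad\bar\rho=\hat\rho+O(M).\tag{A4}$$

**Proof.** The function $r_q$ increases to the left of $p_0^*$ and decreases to the right of $p_1^*$. Both of these prices are feasible, so $p\in[p_0^*,p_1^*]$.

Suppose that the constraint does not bind. Then $p=\varphi(q)$, and (A3) gives $\epsilon\le|z|+O(z^2)$. Hence $cM\le|x|\le CM$, and $x=\sigma M+O(M^2)$ with $\sigma=\operatorname{sgn}z$.

Suppose that it binds. Then (A3) gives $|z|\le C\epsilon$ and $M=\epsilon+O(\epsilon^2)$. The remaining claims are trivial if $\epsilon$ is bounded away from zero, so let $\epsilon$ be small.

By regularity, $r_q$ is strictly concave on a fixed neighborhood of $\hat p$. Outside that neighborhood it is smaller than $r_q(\hat p\pm\epsilon)$. Thus $x=\sigma\epsilon$ for a sign $\sigma$, and $|d|\le2\epsilon$. Because
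$$r_q(\hat p+\epsilon)-r_q(\hat p-\epsilon)=2\epsilon(q-\hat q)\hat pD'(\hat p)+O(\epsilon^3),$$
we have $\sigma=\operatorname{sgn}z$ unless $z=O(\epsilon^2)$.

In both cases, $x=\sigma M+O(M^2)$ and $\sigma z=|z|+O(M^2)$. Substituting into (A2) proves (A4). ∎

**Lemma A.2.** *Every price satisfies $L(q,p)\ge cq(1-q)$. Every FMBP price satisfies $L(q,p)\le Cq(1-q)$.*

**Proof.** Since $p_0^*\ne p_1^*$, the sum of the two parenthesized losses in $L$ is bounded away from zero. This gives the first claim. For the second,
$$L(q,p)\le C\big[qr_1(p_1^*)+(1-q)r_0(p_0^*)-r_q(p)\big].$$
An FMBP price has $r_q(p)\ge\max_ir_q(p_i^*)$, so the bracket is at most $C\min\{q,1-q\}$. ∎

## Appendix B. Proof of Theorem 1

Let $v=|z|^\beta$ and $A_X=|1+\eta_X|^\beta$. Then $\hat\rho A_1+(1-\hat\rho)A_0=1$ and $A_0<1$. By (A2) and (A3),
$$z^X=(1+\eta_X)z+O(z^2+|d|),\qquad\bar\rho=\hat\rho+O(|z|+|d|).$$
Since $s\mapsto s^\beta$ is subadditive, $v^X=A_Xv+O(v^2+|d|^\beta)$.

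For a small $v_*>0$ to be chosen, put
$$\omega(v)=(1-v/v_*)_+^2,\qquad W(q)=\omega(v).$$
The function $\omega$ is convex and has Lipschitz constant $2/v_*$. Replacing $v^X$ by $A_Xv$, and then $\bar\rho$ by $\hat\rho$, changes $\mathcal PW$ by at most $C_1(v^2+|d|^\beta)/v_*$.

Let $v\le v_*$. Bound $\omega(A_1v)$ below by the tangent to $\omega$ at $v$, and expand the quadratic $\omega(A_0v)$ exactly. The linear terms cancel, leaving
$$\mathcal PW-W\ge c_1\frac{v^2}{v_*^2}-C_1\frac{v^2+|d|^\beta}{v_*},\qquad c_1=(1-\hat\rho)(1-A_0)^2 .$$
Neither $c_1$ nor $C_1$ depends on $v_*$.

Fix $v_*\le c_1/(2C_1)$ so small that $\mathcal N=\{q:v\le v_*\}$ is a compact subset of $(0,1)$ and
$$r_q(\varphi(q))-r_q(p)\ge cd^2\qquad\text{for all }q\in\mathcal N,\ p\in[l,u].\tag{B1}$$
Regularity makes this possible. With $C_2=C_1/v_*$,
$$\mathcal PW-W\ge\Big(\frac{c_1v^2}{2v_*^2}-C_2|d|^\beta\Big)\mathbf 1\{q\in\mathcal N\}.\tag{B2}$$
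Outside $\mathcal N$ this holds simply because $W=0$.

Choose $\delta_*$ so that $C_2\delta_*^\beta\le c_1/8$, and so that $|q_0-\hat q|\le\delta_*$ implies $W(q_0)\ge1/4$. Let $|d|\le\delta_*$.

- If $v\ge v_*/2$, then (B2) gives $\mathcal PW\ge W$.
- If $v<v_*/2$, then $W\ge1/4$, so $\mathcal PW\ge(1-4C_2|d|^\beta)W$.

Since $c_1\le1$, both cases give $\mathcal PW\ge\exp(-8C_2|d|^\beta)W$. Iterate this inequality, and use $W\le Cq(1-q)$ and Lemma A.2. This proves the first assertion.

Now let the model be noncrossing. The function $f$ is linear on each side of $\hat q$ and the belief is a martingale, so $\mathcal Pf=f$ when $d=0$.

By (A1), moving the price by $d$ changes each $q^X$ by $O(q(1-q)|d|)$. It changes $\bar\rho$ by $O(|d|)$, while $q^1-q^0=O(q(1-q))$. Since $f$ is Lipschitz and comparable to $q(1-q)$,
$$\mathcal Pf\ge(1-C|d|)f.\tag{B3}$$
Likelihood ratios are bounded, so also $\mathcal Pf\ge cf$. Together these give $\mathcal Pf\ge\exp(-C|d|)f$ for every price. Iterating completes the proof. ∎

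## Appendix C. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Put $v=|z|^b$, $\nu=\epsilon^b$, and $w=\max\{v,\nu\}=M^b$.

*Step 1: increments of $v$.* We first claim that
$$\mathbb E\big||z|+\eta M\big|^b\ge|z|^b .$$
For $b=1$ this is Jensen's inequality. For $b<1$, the inequality $\mathbb E|1+\eta|^b\ge1$ forces $\eta_0<-1$, by strict concavity. Both $|1+\vartheta\eta_0|$ and $|1+\vartheta\eta_1|$ then increase in $\vartheta\ge1$. Taking $\vartheta=M/|z|$ proves the claim; the case $z=0$ is trivial.

Concavity and $|z|\le M$ also give
$$(|z|+\eta_1M)^b-|z|^b\ge\big((1+\eta_1)^b-1\big)w .$$
By (A4), $v^X=\big||z|+\eta_XM\big|^b+O(w^2)$ and $\bar\rho=\hat\rho+O(w)$. Hence, for small $w$,
$$\mathcal Pv\ge v-Cw^2,\qquad v^1-v\ge cw,\qquad v^X\le Cw.\tag{C1}$$

*Step 2: drift near $\hat q$.* For a constant $K$ to be chosen, define
$$\Psi_\nu(v)=v-\nu\log(1+v/\nu)+Kv^2 .$$
Then $0\le\Psi_\nu'(v)\le1+2Kv$ and $\Psi_\nu''(v)=\nu/(\nu+v)^2+2K$. In particular, $\Psi_\nu''\ge c\nu/w^2+2K$ on $[v,v^1]$.

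Use the tangent bound after a failure and Taylor's theorem after a sale. By (C1),
$$\mathcal P\Psi_\nu-\Psi_\nu\ge-C_1(1+2Kw)w^2+c_1\nu+c_1Kw^2,$$
with new constants $c_1,C_1$ that do not depend on $K$.

Fix $K\ge2C_1/c_1$ so large that $\{q:Kv^2\le1\}$ is a compact subset of $(0,1)$. Then fix $w_*\le1/(2K)$ so small that $w\le w_*$ implies (C1) and makes $\Psi_\nu(v)$ and $\Psi_\nu(v^X)$ less than one. The function $G_\nu=(1-\Psi_\nu(v))_+$ then satisfies
$$\mathcal PG_\nu\le G_\nu-c_1\nu\qquad\text{when }w\le w_*.\tag{C2}$$

*Step 3: drift elsewhere.* Let $B=\sqrt{q(1-q)}$. Since $\Psi_\nu\ge Kv^2$, we have $G_\nu\le C_2B$ everywhere. Direct calculation gives the standard identity
$$\mathcal PB=\Big(\sqrt{\rho_0\rho_1}+\sqrt{(1-\rho_0)(1-\rho_1)}\Big)B\le B,$$
with the curves evaluated at $p$. If $w>w_*$, Lemma A.1 gives $|D(p)|\ge c$, and therefore $\mathcal PB\le(1-c_2)B$.

Put $U_\nu=B+\mu G_\nu$ with $\mu=c_2/(2C_2)$.

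- If $w\le w_*$, then (C2) gives $\mathcal PU_\nu\le U_\nu-\mu c_1\nu$.
- If $w>w_*$, then $\mathcal PU_\nu\le(1+\mu C_2)\mathcal PB\le(1-c_2/2)U_\nu$.

Both $U_\nu$ and $\nu$ are bounded, so $\mathcal PU_\nu\le(1-c\nu)U_\nu$ in all cases.

*Step 4: changing constraints.* The expression $\nu\log(1+v/\nu)$ is nondecreasing in $\nu$, and hence so is $U_\nu$. With $\nu_t=\epsilon_t^b$ nonincreasing,
$$\mathbb EU_{\nu_{t+1}}(q_t)\le\mathbb EU_{\nu_t}(q_t)\le(1-c\nu_t)\,\mathbb EU_{\nu_t}(q_{t-1}).$$
Iterate, and use $B\le U_\nu$ and Lemma A.2. ∎

**Proof of Theorem 3.** Let $d_s=p_s-\varphi(q_{s-1})$. For $t\le T$, (B2) gives
$$W(q_0)-\mathbb EW(q_t)\le C_2\sum_{s\le T}\mathbb E\big[|d_s|^\beta\mathbf 1\{q_{s-1}\in\mathcal N\}\big].$$
By (B1), $\sum_{s\le T}\mathbb E[d_s^2\mathbf 1\{q_{s-1}\in\mathcal N\}]\le CS(T)$. By Lemma A.2, $\sum_{s\le T}\mathbb P(q_{s-1}\in\mathcal N)\le C\Delta(T)$. Hölder's inequality therefore yields
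$$W(q_0)-\mathbb EW(q_t)\le C\,S(T)^{\beta/2}\Delta(T)^{1-\beta/2}.$$
If the right side is at most $W(q_0)/2$, then $\mathbb EW(q_t)\ge W(q_0)/2$ for all $t\le T$, and $\Delta(T)\ge cT$. Otherwise $\Delta(T)\ge cS(T)^{-\beta/(2-\beta)}$.

For linear demand, (B1) holds for every $q$. Repeat the argument with $f$ in place of $W$, using (B3), the Cauchy–Schwarz inequality, and $f^2\le f$.

For CMBP($\epsilon$), Theorem 2 gives $\Delta(\infty)\le C\epsilon^{-\beta}$. A period contributes to the sacrifice only when the constraint binds. It then contributes at most $Cd^2\le C\epsilon^2$, because $\varphi(q)$ is an interior maximizer of $r_q$. For small $\epsilon$, binding implies $q(1-q)\ge c$. Hence $S(\infty)\le C\epsilon^2\Delta(\infty)$. ∎

## Appendix D. Proofs of Proposition 2 and Theorem 4

Throughout this appendix the model is noncrossing, so $-1<\eta_0<0$. Let $\mathcal Q$ be the transition operator of $(Y_n)$, and put
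$$\zeta(y)=\mathbb E\big|y+\eta\max\{y,1\}\big|-y=2(1-\hat\rho)(|\eta_0|-y)_+ .$$
Define
$$\Lambda_n(y)=\sum_{j<n}\mathcal Q^j\zeta(y)=\mathbb E[Y_n\mid Y_0=y]-y .$$

**Proof of Proposition 2.** If $\phi$ is 1-Lipschitz, so is $\mathcal Q\phi$. Indeed, its Lipschitz constant is at most $1$ on $[0,1]$ and at most $\mathbb E(1+\eta)=1$ on $[1,\infty)$. Applying this to the identity function gives
$$\Lambda_n(0)-2y\le\Lambda_n(y)\le\Lambda_n(0).\tag{D1}$$
Consequently
$$\Lambda_{n+j}(0)=\Lambda_n(0)+\mathbb E\Lambda_j(Y_n)\le\Lambda_n(0)+\Lambda_j(0),$$
and $\lambda$ exists by subadditivity.

For the bounds, let $h$ be the even function with $h(0)=h'(0)=0$ and $h''(y)=\max\{|y|,1\}^{-2}$. With $m=\max\{y,1\}$, Taylor's theorem gives
$$\mathcal Qh(y)-h(y)=\mathbb E\int_0^\eta(\eta-s)\,m^2h''(y+sm)\,ds .$$
The factor $m^2h''(y+sm)$ lies in $[(1+s)^{-2},1]$ for $s\ge0$, and in $[1,(1+s)^{-2}]$ for $\eta_0\le s\le0$. Also
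$$\int_0^\eta(\eta-s)(1+s)^{-2}\,ds=\eta-\log(1+\eta).$$
So $\mathcal Qh-h$ lies everywhere between the two bounds in the proposition, and hence so does $\mathbb Eh(Y_n)/n$.

Finally, $h(y)=2y+O(\log(2+y))$ and $\mathbb EY_n\le n\zeta(0)$. Jensen's inequality then shows that $\mathbb Eh(Y_n)/n\to2\lambda$. ∎

**Lemma D.1.** *For each $\xi>0$ there is a Lipschitz, compactly supported function $\psi$ on $[0,\infty)$ such that $\Gamma=\zeta+\mathcal Q\psi-\psi$ has compact support and*
$$|\Gamma(y)-\lambda|\le\xi(1+\sqrt y)\qquad\text{for all }y\ge0 .$$

**Proof.** Take $\psi=N^{-1}\sum_{n<N}\Lambda_n$. Each $\Lambda_n$ is Lipschitz and vanishes for $y\ge(1+\eta_0)^{-n}$. Since $\mathcal Q\Lambda_n=\Lambda_{n+1}-\zeta$, we get $\Gamma=\Lambda_N/N$. This function lies in $[0,\zeta(0)]$, and by (D1) it converges to $\lambda$ uniformly on compact sets. Any sufficiently large $N$ therefore works. ∎

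**Proof of Theorem 4.** Fix $\xi$ and $\psi$ as in Lemma D.1. The notation $O_\xi$ allows dependence on $\xi$, whereas $O$ does not. Let $\epsilon$ be small, and put
$$y=|z|/\epsilon,\qquad k=\kappa/\lambda,\qquad H=\sqrt{f(1-f)} .$$
Note that $1-f$ is comparable to $|z|$.

*Step 1: drift of $f$.* The function $f+k|z|$ is affine in $q$, so $\mathcal Pf-f=-k(\mathcal P|z|-|z|)$.

If the constraint does not bind, this quantity is zero. So is $\zeta(y)$, because (A3) gives $y>|\eta_0|$. If the constraint binds, then $M=O(\epsilon)$ and $f\ge1/2$, and (A4) applies. In both cases,
$$\mathcal Pf-f=-k\epsilon\,\zeta(y)+O(\epsilon^2f).\tag{D2}$$

*Step 2: a corrected test function.* Let $\psi_\epsilon(q)=\psi(|z|/\epsilon)$. We claim that
$$\mathcal P\psi_\epsilon-\psi_\epsilon=(\mathcal Q\psi-\psi)(y)+O_\xi(\epsilon f).$$
If $y$ exceeds a suitable constant depending on $\xi$, the constraint does not bind. Noncrossing then gives $|z^X|\ge c|z|$, and all the terms involving $\psi$ vanish. For smaller $y$, the claim follows from (A4) and the Lipschitz property of $\psi$.

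Put $g_\epsilon=f-k\epsilon\psi_\epsilon$. Combining the claim with (D2),
$$\mathcal Pg_\epsilon-g_\epsilon=-k\epsilon\,\Gamma(y)+O_\xi(\epsilon^2f).$$
On the support of $\Gamma$ we have $f=1-O_\xi(\epsilon)$, so $\Gamma(y)$ may be replaced by $\Gamma(y)f$. Moreover $f\sqrt y\le CH/\sqrt\epsilon$. Lemma D.1 now gives
$$\mathcal Pg_\epsilon-g_\epsilon=-\kappa\epsilon f+O\big(\xi(\epsilon f+\sqrt\epsilon H)\big)+O_\xi(\epsilon^2f).\tag{D3}$$

*Step 3: drift of $H$.* Suppose that the constraint does not bind. Then $f(q^X)$ has mean $f$, and (A1) and (A3) give
$$|f(q^X)-f|\ge cf(1-f)=cH^2 .$$
The concave function $s\mapsto\sqrt{s(1-s)}$ has second derivative $-\frac14(s(1-s))^{-3/2}$. This is at most $-cH^{-3}$ within distance $H^2$ of $f$. Taylor's theorem therefore gives $\mathcal PH\le(1-c)H$.

If the constraint binds, then $z^X=O(\epsilon)$ and $f\ge1/2$. In both cases,
$$\mathcal PH\le(1-c)H+C\sqrt\epsilon f.\tag{D4}$$
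From now on, write $F_t=\mathbb Ef(q_t)$ and $H_t=\mathbb EH(q_t)$.

*Step 4: part (b).* Theorem 2 gives $\Sigma:=\sum_{t\ge0}F_t\le C/\epsilon$. Then (D4) gives $\sum_tH_t\le C/\sqrt\epsilon$.

Sum the expectation of (D3) over all periods. Since $g_\epsilon=(1+O_\xi(\epsilon))f$ and $F_t\to0$,
$$\kappa\epsilon\Sigma=f(q_0)+O(\xi)+O_\xi(\epsilon).$$
Letting $\epsilon\to0$ and then $\xi\to0$ shows that $\epsilon\Sigma\to f(q_0)/\kappa$.

At the FMBP price,
$$|L(q,p)-L(\hat q,\hat p)f|\le C(H+\epsilon f).$$
For $f\le1/2$ this follows from Lemma A.2. For $f>1/2$ it follows from the Lipschitz continuity of $L$ and $|x|\le CM$. Hence $\Delta(\infty)=L(\hat q,\hat p)\Sigma+O(\epsilon^{-1/2})$, which proves (b).

*Step 5: part (a).* Consider only large $t$. Concavity of $f$ and (D2) give
$$(1-C\epsilon_{t+1})F_t\le F_{t+1}\le F_t .$$
Put $j_t=\sqrt{\epsilon_{t+1}}\,H_t/F_t$. By (D4) and the monotonicity of $\boldsymbol\epsilon$,
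$$j_{t+1}\le(1-c/2)j_t+C\epsilon_{t+1}.$$
Thus $j_t\to0$. Moreover, $\sum_{s\le t}j_s\le C\sum_{s\le t}\epsilon_s$ up to an additive term that does not depend on $t$.

Let $I_t=\mathbb Eg_{\epsilon_{t+1}}(q_t)$, so that $I_t=(1+O_\xi(\epsilon_{t+1}))F_t$. The derivative of $\epsilon\psi(|z|/\epsilon)$ with respect to $\epsilon$ is $\psi(y)-y\psi'(y)$ almost everywhere. It is bounded, and it vanishes unless $f\ge1/2$. Hence $g_\epsilon-g_{\epsilon'}=O_\xi(|\epsilon-\epsilon'|f)$, and (D3) gives
$$\frac{I_{t+1}}{I_t}=1-\kappa\epsilon_{t+1}+O\big(\xi(\epsilon_{t+1}+j_t)\big)+O_\xi\big(\epsilon_{t+1}^2+\epsilon_{t+1}-\epsilon_{t+2}\big).$$
All terms after the first tend to zero. The partial sums of the last term are $o(\sum_{s\le t}\epsilon_s)$. Taking logarithms and summing,
$$\log F_t=-\big(\kappa+O(\xi)+o(1)\big)\sum_{s\le t}\epsilon_s .$$
Here $\xi$ is arbitrary, and Lemma A.2 shows that $\Delta(t+1)-\Delta(t)$ is comparable to $F_t$. This proves the first statement of (a).

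If $\epsilon_t\sim a/t$, the regret in period $t$ is $t^{-\kappa a+o(1)}$. Summing over $t$ gives the second statement. ∎

## Appendix E. Proofs of Proposition 1 and Theorem 5

Let $\bar\theta$ and $V$ be the posterior mean and variance of the slope. In this appendix $z=\theta^*-\bar\theta$. Posterior expected revenue is a strictly concave quadratic, maximized at $x=\hat pz/(2\bar\theta)$. Bayes' rule gives
$$z^X=z+xV\frac{X-\bar\rho}{\bar\rho(1-\bar\rho)},\qquad\bar\rho=\hat\rho-\bar\theta x.\tag{E1}$$

**Proof of Proposition 1.** Regularity is immediate from the quadratic form of revenue. We prove noncrossing for an arbitrary prior on $[\theta_1,\theta_0]$.

At the myopic price, $\bar\rho=(\hat\rho+\bar\theta\hat p)/2$, and for $z\ne0$,
$$\frac{z^1}z\ge1,\qquad\frac{z^0}z=1-\frac{\hat pV}{2\bar\theta(1-\bar\rho)} .$$
The steepest curve has sale probability $(\hat\rho+\theta_0\hat p)/2<1$ at its own optimal price. Hence $2(1-\bar\rho)>(\theta_0-\bar\theta)\hat p$. Also $V\le(\theta_0-\bar\theta)(\bar\theta-\theta_1)$, because $(\theta_0-\theta)(\theta-\theta_1)\ge0$. It follows that
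$$z^X/z\ge\theta_1/\theta_0.\tag{E2}$$
For a binary prior, $z=(\theta_0-\theta_1)(q-\hat q)$, which proves the proposition. ∎

**Proof of Theorem 5.** (a) Let $\sigma$ be the sign of $z$, with $\sigma=1$ when $z=0$. The FMBP price has
$$x=\sigma\max\{\hat p|z|/(2\bar\theta),\ \epsilon\},$$
so it is within $\epsilon$ of the myopic price. With $M=\max\{|z|,\epsilon\}$, (E1) gives $cVM\le|z^1|-|z|\le CM$. Also $\mathcal P|z|\ge|z|$, since $z$ is a martingale.

Let $\Psi_\epsilon=|z|-\epsilon\log(1+|z|/\epsilon)$. This is an increasing convex function of $|z|$, with second derivative at least $c\epsilon/M^2$ between $|z|$ and $|z^1|$. As in Step 2 of the proof of Theorem 2,
$$\mathcal P\Psi_\epsilon\ge\Psi_\epsilon+c\epsilon V^2 .$$
The function $\Psi_\epsilon$ is uniformly bounded and nonincreasing in $\epsilon$. Summing over periods gives $\sum_s\epsilon_s\,\mathbb EV_{s-1}^2\le C$.

The posterior variance is a nonnegative supermartingale. Therefore $(\mathbb EV_t)^2\sum_{s\le t}\epsilon_s\le C$, and $\mathbb EV_t\to0$ implies $V_t\to0$ almost surely.

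The revenue loss at price $p$ is $\theta(p-p^*(\theta))^2$, where $p^*(\theta)=\hat p/2+\hat\rho/(2\theta)$ is the optimal price. Its conditional mean under FMBP is at most $C(V+\epsilon^2)$. This proves (a).

(b) Let $\Phi$ be the posterior mean of $|\theta-\theta^*|$, minus $|z|$. Then $0\le\Phi\le\sqrt V$. Every posterior gives mass to both sides of $\theta^*$, so $\Phi_t>0$ for each $t$. By the martingale property,
$$\Phi-\mathcal P\Phi=\mathcal P|z|-|z|=2\,\mathcal P(\sigma z)_-,$$
where $\sigma$ is held at its current value.

By (E1), a price deviation $d$ moves each $z^X$ by $O(V|d|)$. In view of (E2), the last expression is therefore at most $CV|d|$, and it vanishes unless $|z|\le CV|d|$.

When $|z|\le CV|d|$, boundedness of $\theta$ gives
$$V\le C(\Phi+|z|)\le C\Phi+CV|d| .$$
Thus $V\le C\Phi$ if $|d|$ is small. We conclude that $\mathcal P\Phi\ge(1-C|d|)\Phi$ for all small $|d|$.

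If $\sum\delta_t<\infty$, this inequality applies from some period onward and yields $\inf_t\mathbb E\Phi_t>0$. Hence $\inf_t\mathbb EV_t>0$.

Finally, the conditional revenue loss at any price is at least $\theta_1$ times the posterior variance of $p^*(\theta)$. That variance is at least $cV$, because $p^*$ is bi-Lipschitz on $[\theta_1,\theta_0]$. ∎
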